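# Max–min limit laws for the increments of the quantile process; with applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how large the standardized increments of the normed quantile process can be at one location, simultaneously for all bandwidths $h\in[h'_n,h''_n]$. Under the usual bandwidth conditions, the answer is almost surely equivalent to the largest zero of the parabolic cylinder function of index $2\log(1/h'_n)/(4+\log(h''_n/h'_n))$. For polynomial ranges of bandwidths it is a finite constant, such as $\sqrt3$ for $[n^{-3/5},n^{-1/5}]$. We show that the fluctuations then follow a Gumbel law. In the critical case, where the constant is $1$, we obtain an explicit limit distribution. We apply these results to $k$-spacings and to nearest-neighbor density estimators.

## Contents

1. Introduction
2. The Uniform Case
3. Some Applications
4. Proofs
5. Appendix

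## 1. Introduction

### *1.1. Motivations*

The increments of size $h$ of the empirical and quantile processes, divided by $\sqrt h$, have a maximum equivalent to $\sqrt{2\log(1/h)}$ (Stute [22], Mason [17]). Deheuvels and Mason [8] described the shapes of these large increments. Varron [24] and Viallon [25] made the description uniform over a range of bandwidths; see also Deheuvels and Ouadah [9]. For random walks, the limit distribution of the maximum over both location and bandwidth was found by Kabluchko [13] and Kabluchko and Wang [14].

In all these results, the location of a large increment may change with the bandwidth. We ask what remains when *one location has to serve every bandwidth*. The question is prompted by display (4.17) of [25], which selects a single location for the whole range, although the theorem being proved there does not require one. It also has a statistical meaning. Features of a density estimate are often examined over many bandwidths (see Chaudhuri and Marron [4]), and one may choose to report only those that are significant at all of them. We find the critical value for such a rule. For polynomial ranges it stays bounded, in spite of the search over locations.

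The closest earlier work concerns square-root boundaries and slow points. At a fixed location, the probability that a Wiener process $W$ stays above $c\sqrt u$ for $1\le u\le R$ decays like $R^{-\lambda(c)}$. We refer to Breiman [3], Uchiyama [23] and, for random walks, Denisov, Sakhanenko, Terveer and Wachtel [10]. Davis [6] and Greenwood and Perkins [12] showed that
$$\sup_t\liminf_{h\downarrow0}h^{-1/2}(W(t+h)-W(t))=1\quad\text{a.s.}$$
Perkins [19] expressed the dimensions of the exceptional sets through $\lambda$, and Davis and Perkins [7] showed that no $t$ satisfies $W(t+h)-W(t)\ge\sqrt h$ for all small $h$. See Khoshnevisan and Lee [15] for recent work on fractional Brownian motion.

These results on slow points concern their existence and dimension. A finite range of bandwidths brings in all levels $c>1$, where no such points exist, and raises the question of a limit distribution. To our knowledge, the limit distributions below are new even for the Wiener process.

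### *1.2. Notation and main results*

Let $X_1,X_2,\dots$ be iid with distribution function $F$, density $f$ and quantile function $Q$. Let $Q_n$ be the empirical quantile function of $X_1,\dots,X_n$. The normed quantile process is
$$b_n(t):=n^{1/2}f(Q(t))\,(Q_n(t)-Q(t)),\qquad 0<t<1.$$
We impose the Csörgő–Révész conditions on the interval $\{0<F<1\}$:

(F.1) $F$ is twice continuously differentiable;

(F.2) $f>0$;

(F.3) $F(1-F)|f'|/f^2$ is bounded.

For a function $g$ and an interval $I=[x,y]$, write $g(I):=g(y)-g(x)$. Fix $\rho\in[0,1/2]$ and set
$$I(t,h):=[t-\rho h,\ t+(1-\rho)h].$$
Thus $\rho=0$ gives forward increments and $\rho=1/2$ gives centered ones. For $0<h'_n\le h''_n<1$ and either fixed choice of sign, we study
$$M_n:=\sup_{2h''_n\le t\le1-2h''_n}\ \inf_{h'_n\le h\le h''_n}\ \frac{\pm b_n(I(t,h))}{\sqrt h}.\tag{1.1}$$
Set
$$\Lambda_n:=\log(1/h'_n),\qquad L_n:=\log(h''_n/h'_n).$$
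Our strong law uses the standard conditions, for both $h_n=h'_n$ and $h_n=h''_n$:

(H.1) $h_n\downarrow0$ and $nh_n\uparrow\infty$;

(H.2) $\log(1/h_n)/\log\log n\to\infty$;

(H.3) $nh_n/\log n\to\infty$.

Our weak laws use instead

(H.\*) $h''_n\to0$ and $nh'_n/(\log n)^4\to\infty$.

For $p>0$, let $z(p)$ be the largest real zero of the parabolic cylinder function $D_p$. For integer $p$, this is the largest zero of the Hermite polynomial $He_p$, so that
$$z(2)=1,\qquad z(3)=\sqrt3,\qquad z(4)=\sqrt{3+\sqrt6}.$$
The function $z$ is increasing, and $z(p)\sim2\sqrt p$ as $p\to\infty$. Define $\lambda(c)$, for $c\in\mathbb R$, by $z(2\lambda(c))=c$ (see Fact 5.1).

**Theorem 1.1.** *Under (F.1-2-3) and (H.1-2-3), almost surely,*
$$\lim_{n\to\infty}\ M_n\Big/z\Big(\frac{2\Lambda_n}{4+L_n}\Big)=1.\tag{1.2}$$

**Remark 1.1.** (i) If $L_n=o(\Lambda_n)$, then $M_n\sim\{2\Lambda_n/(1+L_n/4)\}^{1/2}$. The case $L_n=0$ is the classical law of the logarithm.

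(ii) If $h'_n=n^{-r}$ and $h''_n=n^{-s}$ with $0<s<r<1$, then $M_n\to z(2r/(r-s))$.

(iii) Condition (H.4) of [25], which further restricts the bandwidths, is not needed.

(iv) By Theorem 2.1 below, (1.2) also holds for the uniform empirical process. So if $h''_n/h'_n\to\infty$, a common location as in (4.17) of [25] cannot exist for a Strassen function $g$ with $g(1)\ne0$.

**Theorem 1.2.** *Assume (F.1-2-3), (H.\*) and $\Lambda_n/L_n\to\theta\in(1,\infty)$. There is a constant $\mathcal H_\rho(\theta)\in(0,\infty)$, depending only on $\rho$ and $\theta$, such that, for all $x\in\mathbb R$,*
$$\mathbb P\big(L_n\lambda(M_n)-\Lambda_n\le x\big)\to\exp\big(-\mathcal H_\rho(\theta)e^{-x}\big).$$

The widest ranges of bandwidths have $\Lambda_n/L_n\to1$. For forward increments, the limit law then contains no unknown constant. Set
$$\Psi_n(c):=\Big\{h''_n\int_0^{L_n}e^{(\lambda(c)-1)s}ds\Big\}^{-1}=\frac1{h''_n}\cdot\frac{\lambda(c)-1}{(h''_n/h'_n)^{\lambda(c)-1}-1},$$
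the last expression being read by continuity at $c=1$.

**Theorem 1.3.** *Let $\rho=0$. Assume (F.1-2-3), (H.\*) and $\Lambda_n/L_n\to1$. Then*
$$\sup_{c\in\mathbb R}\big|\mathbb P(M_n\le c)-e^{-\Psi_n(c)}\big|\to0.$$

**Remark 1.2.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fact 5.1, with the eigenfunction $x^2-1$, gives
$$\lambda'(1)=\frac{\varphi(1)}{\varphi(1)+1-\Phi(1)}\approx0.604.$$
Substitution in Theorem 1.3 yields three regimes.

(i) If $N_n:=1/(h''_nL_n)\to\infty$, then $L_n(\lambda(M_n)-1)-\log N_n-\log\log N_n$ converges in law to a standard Gumbel variable.

(ii) If $h''_nL_n\to w\in(0,\infty)$, then
$$\mathbb P\big(\lambda'(1)L_n(M_n-1)\le x\big)\to\exp\Big(-\frac{x}{w(e^x-1)}\Big).$$

(iii) If $h''_nL_n\to\infty$, then $\lambda'(1)(1-M_n)/h''_n$ converges in law to a standard exponential variable.

In all cases, $\mathbb P(M_n\le1)=\exp(-1/(h''_nL_n))+o(1)$. This is a quantitative counterpart of the Davis–Perkins theorem.

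We do not evaluate $\mathcal H_\rho(\theta)$ in closed form. Nor do we treat the limit distribution when $\Lambda_n/L_n\to\infty$, or when $\Lambda_n/L_n\to1$ and $\rho>0$.

Section 2 states the uniform and Gaussian versions of these theorems, and Section 3 gives applications. The proofs are in Section 4. The known facts that they use are stated in the Appendix.

## 2. The Uniform Case

Let $U_1,U_2,\dots$ be iid uniform on $(0,1)$, with empirical distribution function $\mathbb U_n$ and empirical quantile function $\mathbb V_n$. Set
$$\alpha_n(t):=n^{1/2}(\mathbb U_n(t)-t),\qquad\beta_n(t):=n^{1/2}(\mathbb V_n(t)-t).$$
We call a sequence of random fields $Y_n(t,h)$ *admissible* if the following holds for some constant $C$, with $g_n$ one of the four sequences $\pm\alpha_n,\pm\beta_n$. Almost surely, for all large $n$ and all $t,h$ as in (1.1),
$$\big|Y_n(t,h)-h^{-1/2}g_n(I(t,h))\big|\le\frac{C\log n}{\sqrt{nh}}.\tag{2.1}$$

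**Theorem 2.1.** *Let $Y_n$ be admissible. Under their respective assumptions on $\rho$ and on the bandwidths, Theorems 1.1, 1.2 and 1.3 hold for $M_n=\sup_t\inf_hY_n(t,h)$, with $t,h$ as in (1.1).*

Theorem 2.1 rests on three propositions about a two-sided Wiener process $W$. For each $t$, the process $W_t(u):=W(I(t,u))$, $u\ge0$, is a standard Wiener process. Set
$$M(T,R):=\sup_{0\le t\le T}\ \inf_{1\le u\le R}u^{-1/2}W_t(u),\qquad\Lambda:=\log T,\qquad L:=\log R.$$
Below, $T$, $R\ge1$, $a$, $c$ and $\mu$ are non-random sequences whose index is omitted.

**Proposition 2.1.** *Suppose that $T\to\infty$, $\log(T/R)/\log\Lambda\to\infty$ and $0\le a=o(\sqrt\Lambda)$. Set $c^*:=z(2\Lambda/(4+L))$. For each $\varepsilon\in(0,1)$ there is an $\eta>0$ such that, ultimately,*
$$\mathbb P\Big(\sup_{0\le t\le T}\inf_{1\le u\le R}\Big\{\frac{W_t(u)}{\sqrt u}+\frac a{u^{1/4}}\Big\}>(1+\varepsilon)c^*\Big)\le T^{-\eta},\tag{2.2}$$
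$$\mathbb P\Big(\sup_{0\le t\le T}\inf_{1\le u\le R}\frac{W_t(u)-a}{\sqrt u}\le(1-\varepsilon)c^*\Big)\le\exp\big(-(T/R)^\eta\big).\tag{2.3}$$

**Proposition 2.2.** *For each $c_0>1$ there is an $\mathcal H\in(0,\infty)$, depending only on $c_0$ and $\rho$, with the following property. If $R\to\infty$, $c\to c_0$ and $TR^{-\lambda(c)}\to y\in(0,\infty)$, then $\mathbb P(M(T,R)\le c)\to e^{-\mathcal Hy}$.*

**Proposition 2.3.** *Let $\rho=0$, and define $M^\mu(T,R)$ as $M(T,R)$ with $W(u)+\mu u$ in place of $W(u)$. Suppose that $R\to\infty$, $T/R\to\infty$, $\mu\sqrt R\to0$, $c\to1$ and*
$$TR^{-\lambda(c)}\Big/\int_1^Ru^{-\lambda(c)}du\to y\in(0,\infty).\tag{2.4}$$
*Then $\mathbb P(M^\mu(T,R)\le c)\to e^{-y}$.*

## 3. Some Applications

### *3.1. The k-spacings*

Let $\Delta_{i,n}(k):=U_{(i+k)}-U_{(i)}$ be the $k$-spacings of the uniform order statistics. The following statistic measures the largest deviation shared by all the spacings, in a given range of orders, that start at one observation:
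$$S_n:=\max_{\lceil2nh''_n\rceil\le i\le\lceil n-2nh''_n\rceil}\ \min_{\lceil nh'_n\rceil\le k\le\lceil nh''_n\rceil}\ \pm\frac{n\Delta_{i,n}(k)-k}{\sqrt k}.$$

**Theorem 3.1.** *Under their respective bandwidth assumptions, Theorems 1.1, 1.2 and 1.3 hold, with $\rho=0$, for $S_n$ in place of $M_n$.*

### *3.2. Nearest-neighbor density estimators*

Let $K$ be an even probability density of bounded variation and compact support. Let $R_k(x)$ be the smallest $r$ such that $[x-r/2,x+r/2]$ contains at least $k$ of $X_1,\dots,X_n$. The nearest-neighbor estimator is
$$\widehat f_{n,k}(x):=\frac1{nR_k(x)}\sum_{i=1}^nK\Big(\frac{x-X_i}{R_k(x)}\Big).$$
Let $Z^K$ be the centered stationary Gaussian process with covariance
$$\varrho_K(s):=\|K\|_2^{-2}\,e^{-s/2}\int K(v)K(ve^{-s})\,dv,\qquad s\ge0.$$
Its persistence exponent at level $c$ is
$$\lambda_K(c):=-\lim_{L\to\infty}L^{-1}\log\mathbb P\big(Z^K>c\text{ on }[0,L]\big).$$
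See [11] for the general theory of such exponents; the properties we need are checked in Section 4.7.

**Theorem 3.2.** *Let $f$ be positive and twice continuously differentiable on a neighborhood of a compact interval $J$ with non-empty interior. Let $0<a_1<a_2<4/5$ and $\theta:=(1-a_1)/(a_2-a_1)$. Then the equation $\lambda_K(c)=\theta$ has a unique root $c_K$, and, almost surely,*
$$\Gamma_n:=\sup_{x\in J}\ \min_{n^{a_1}\le k\le n^{a_2}}\ \pm\frac{\sqrt k\,(\widehat f_{n,k}(x)-f(x))}{f(x)\|K\|_2}\longrightarrow c_K.$$
*If $K$ is non-increasing on $[0,\infty)$, then $c_K\ge z(2\theta)$. If $K=\mathbf 1_{[-1/2,1/2]}$, then $c_K=z(2\theta)$ and*
$$\mathbb P\big((a_2-a_1)(\lambda(\Gamma_n)-\theta)\log n\le x\big)\to\exp\big(-F(J)\,\mathcal H_{1/2}(\theta)e^{-x}\big).$$

**Remark 3.1.** For the uniform kernel and $n^{1/4}\le k\le n^{3/4}$, the limit is $\sqrt3$. Thus, ultimately, there is a point where the estimator exceeds $f$ by $1.645$ standard errors for every such $k$. There is no point where it does so by $1.96$ standard errors.

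## 4. Proofs

The letter $C$ denotes a positive constant that may change from line to line.

### *4.1. Estimates for the Ornstein–Uhlenbeck process*

Set $Z_t(s):=e^{-s/2}W_t(e^s)$ and $Z:=Z_0$. Let $\mathcal G_s$ be generated by the increments of $W$ inside $I(0,e^s)$. Then $Z$ is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|s|/2}$, and it is Markov with respect to $(\mathcal G_s)$. Since $\rho\le1/2$,
$$I(t,u)\subset I(0,u+2t)\qquad\text{for }t,u\ge0.\tag{4.1}$$
For a continuous boundary $b$, define an operator on $L^2(\varphi(x)dx)$ by
$$\mathsf P^b_sg(x):=\mathbb E\big[g(Z(s));\ Z>b\text{ on }[0,s]\ \big|\ Z(0)=x\big].$$
Let $\phi_c$ be the normalized principal eigenfunction of Fact 5.1. Set
$$q_c(s):=\mathbb P(Z>c\text{ on }[0,s]),\qquad G_j^\pm:=\{Z(s)>c\pm e^{-s/4}\text{ for all }s\in[j,L]\}.$$
For $j>L$, the events $G_j^\pm$ are the whole space.

**Lemma 4.1.** *Let $c$ range over a compact set, and write $\lambda=\lambda(c)$. There are constants $C,\kappa>0$, depending only on this set, such that the following hold.*

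(i) *For $s\ge1$,*
$$\|\mathsf P_s^b-\mathsf P_s^c\|\le(e^{C\epsilon}-1)e^{-\lambda s},\qquad\text{where }\ \epsilon:=\sum_{j=0}^{\lfloor s\rfloor}\ \sup_{[j,j+1]\cap[0,s]}|b-c|^{1/6}.$$

(ii) *The map $c\mapsto\phi_c$ is continuous in $L^2$. For $s\ge0$,*
$$\|e^{\lambda s}\mathsf P^c_s-\phi_c\otimes\phi_c\|\le e^{-\kappa s},\qquad C^{-1}e^{-\lambda s}\le q_c(s)\le e^{-\lambda s}.$$

(iii) *For real $j\ge0$, $r\ge2$ and $E\in\mathcal G_j$,*
$$\mathbb P(E\cap G_j^-)\le Cr^\lambda\,\mathbb P(E)^{1-1/r}e^{-\lambda(L-j)}.$$

**Proof.** (i) First let $s\in[1,2]$, and put $\delta:=\sup_{[0,s]}|b-c|$. The survival events for $b$ and $c$ differ only on $\{|\min_{[0,s]}Z-c|\le\delta\}$. Adding a multiple of
$$g_0(u):=\min(u,\sqrt u)$$
to $W_0$ adds a constant to $Z$ on $[0,s]$. By Fact 5.2(a), this event therefore has probability at most $C\delta$.

Fact 5.2(b), with exponents $5/3$ and $5/2$, gives
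$$\|g_1(Z(0))g_2(Z(s))\|_{6/5}\le\|g_1\|_2\|g_2\|_2.$$
Hölder's inequality now yields $\|\mathsf P^b_s-\mathsf P^c_s\|\le C\delta^{1/6}$.

For general $s$, cut $[0,s]$ into unit intervals and a last interval of length in $[1,2)$. Factor both operators accordingly, expand the product, and use $\|\mathsf P^c_v\|=e^{-\lambda v}$.

(ii) By (i), the compact, non-negative, self-adjoint operator $\mathsf P_1^c$ is norm-continuous in $c$. Its top eigenvalue is simple. Hence $\phi_c$ is continuous and the spectral gap is locally bounded below. The bounds follow from the spectral theorem, since $q_c(s)=\langle1,\mathsf P^c_s1\rangle$ and $\langle1,\phi_c\rangle>0$.

(iii) Put $k:=\log r$. The claim is trivial if $L-j\le k+1$. Otherwise let $g(x):=\mathbb P(G^-_{j+k}\mid Z(j+k)=x)$. By (i), $\|g\|_2\le Ce^{-\lambda(L-j-k)}$. Moreover,
$$\mathbb P(G_j^-\mid\mathcal G_j)\le\mathbb E[g(Z(j+k))\mid Z(j)].$$
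By Fact 5.2(b), the right side has $L^r$ norm at most $\|g\|_2$. Hölder's inequality completes the proof. □

### *4.2. Proof of Proposition 2.1*

By passing to subsequences, we may assume that $\Lambda/(4+L)\to\theta\in[1,\infty]$. Put $v:=\sqrt{1+L/4}$. If $\theta=\infty$, then $c^*v\sim\sqrt{2\Lambda}$. If $\theta<\infty$, then $c^*\to z(2\theta)\ge1$.

**Proof of (2.2).** Let $c:=(1+\varepsilon)c^*$, $a':=a+2$ and
$$p:=\mathbb P\big(Z(s)>c-a'e^{-s/4}\text{ for all }s\in[0,L]\big).$$
Suppose first that $\theta=\infty$. We integrate $Z$ against its equilibrium measure, as in the theory of high minima [1]:
$$V:=\tfrac12Z(0)+\tfrac12Z(L)+\tfrac14\int_0^LZ(s)\,ds.$$
A direct computation gives $\operatorname{Cov}(V,Z(s))=1$ for $s\in[0,L]$, whence $\operatorname{Var}V=v^2$. Therefore
$$p\le\mathbb P(V>cv^2-2a')\le T^{-(1+\varepsilon)^2+o(1)}.$$
If $\theta<\infty$, keep only the times $s\ge2\log\Lambda$, where $a'e^{-s/4}=o(1)$. Lemma 4.1(ii) gives $p\le T^{-\lambda(c)/\theta+o(1)}$, and $\lim\lambda(c)>\theta$. In both cases, $p\le T^{-1-3\eta}$ ultimately, for some $\eta>0$.

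Outside an event of probability at most $CT^{1+\eta}\exp(-T^\eta/C)$, the process $W$ oscillates by at most $1$ on each subinterval of $[-T,2T]$ of length $T^{-\eta}$. Moving $t$ to a grid of mesh $T^{-\eta}$ then changes $u^{-1/2}W_t(u)$ by at most $2u^{-1/4}$. A union bound over the grid proves (2.2).

**Proof of (2.3).** Now let $c:=(1-\varepsilon)c^*$.

Suppose first that $\theta=\infty$. By the Markov property, the symmetric event $\{|Z|<1\text{ on }[0,L]\}$ has probability at least $e^{-C(1+L)}$. The function $(c+1)g_0(u)+a\min(u,1)$ has Cameron–Martin norm at most $(c+1)v+a$ on $[0,R]$. By Fact 5.2(a),
$$\mathbb P\big(W_0(u)>c\sqrt u+a\text{ on }[1,R]\big)\ge T^{-(1-\varepsilon)^2-o(1)}.$$
The locations $0,R,2R,\dots$ in $[0,T]$ provide $T^{1-o(1)}$ independent trials, and (2.3) follows.

Suppose next that $\theta<\infty$, and write $\lambda=\lambda(c)$, so that $\lim\lambda<\theta$. Put $\widetilde W_t(u):=W_t(u+\frac12)-W_t(\frac12)$ and
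$$A_t(r):=\big\{W_t(\tfrac12)>a+c\big\}\cap\big\{\widetilde W_t(u)>c\sqrt u\text{ on }[\tfrac12,r]\big\}.$$
On $A_t(R)$ we have $W_t(u)>c\sqrt u+a$ for $1\le u\le R$. By independence and Lemma 4.1(ii),
$$\mathbb P(A_t(r))\asymp\pi r^{-\lambda},\qquad\text{where }\pi:=\mathbb P(W(\tfrac12)>a+c)=T^{-o(1)}.$$

Let $1\le d\le R$ be an integer. The events $A_0(d/2)$ and $A_d(d/2)$ are independent. By (4.1), their intersection $E$ belongs to $\mathcal G_{\log3d}$. Apply Lemma 4.1(iii) to $e^{-s/2}\widetilde W_0(e^s)$, with the correspondingly shifted filtration, taking $j=\log3d$ and $r=\Lambda$. Since $\mathbb P(E)\ge e^{-C\Lambda}$, we get
$$\mathbb P(A_0(R)\cap A_d(R))\le C\Lambda^\lambda\pi^2d^{-\lambda}R^{-\lambda}.$$
The second moment inequality reads
$$\mathbb P\Big(\bigcup_{t=0}^{\lfloor R\rfloor}A_t(R)\Big)\ge\frac{R\,\mathbb P(A_0(R))}{1+2\sum_{1\le d\le R}\mathbb P(A_d(R)\mid A_0(R))}.\tag{4.2}$$
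As $\sum_{d\le R}d^{-\lambda}\le(1+L)\max(1,R^{1-\lambda})$, the right side is at least $\min(\pi R^{1-\lambda},1)/(C\Lambda^{\lambda+1})$.

Translates of this union by multiples of $3R$ are independent. The probability in (2.3) is therefore at most
$$\exp\Big(-\frac{\min(\pi TR^{-\lambda},\,T/R)}{C\Lambda^{\lambda+1}}\Big).$$
Here $\pi TR^{-\lambda}=T^{1-\lambda/\theta+o(1)}$, and $T/R$ exceeds every power of $\Lambda$. This proves (2.3). □

### *4.3. Proof of Proposition 2.2*

We follow the plan of the double sum method of Pickands [20]. Here the level stays bounded, and the events are rare because the range of scales is long.

Write $\lambda=\lambda(c)$. For a set $J$ of locations, let $A_J(r)$ be the event that $Z_t>c$ on $[0,\log r]$ for some $t\in J$. Thus $\{M(T,R)>c\}=A_{[0,T]}(R)$.

**Step 1: a bound for one block.** Fix an integer $m\ge1$. The constants in Steps 1 and 2 may depend on $m$. Let $A:=A_{[0,m]}(R)$. Let $A'\supset A$ be the event that, for each $s\in[0,L]$, some $t\in[0,m]$ has $Z_t(s)>c$. For integers $i,j\ge0$, set
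$$O_j:=\big\{|Z_t(s)-Z(s)|>e^{-s/4}\text{ for some }t\in[0,m],\ s\in[j,j+1]\big\},\qquad\overline O_i:=\bigcup_{i\le j\le L}O_j.$$
On $O_j$, the process $W$ oscillates by more than $e^{j/4}/2$ on some subinterval of length $m$ of $[-e^{j+1},e^{j+1}+m]$. Hence
$$\mathbb P(O_j)\le C\exp(-e^{j/2}/C).$$
By (4.1), $O_j\in\mathcal G_{j+\ell}$, where $\ell:=\log(e+2m)$.

If $A'$ occurs and $j\le L$ is the last index for which $O_j$ occurs, then $G^-_{j+\ell}$ occurs. Lemma 4.1(iii), with $r=2$, gives
$$\mathbb P(A'\cap\overline O_i)\le\sum_{j\ge i}\mathbb P(O_j\cap G^-_{j+\ell})\le CR^{-\lambda}\exp(-e^{i/2}/C).\tag{4.3}$$
Also, $A'\setminus\overline O_i\subset G_i^-$. Taking $i=0$, we obtain, for every $R\ge1$,
$$\mathbb P(A_{[0,m]}(R))\le CR^{-\lambda}.\tag{4.4}$$

**Step 2: the limit for one block.** For integers $i<k\le L-1$, let
$$B_k:=A_{[0,m]}(e^k)\cap\{Z>c\text{ on }[k,L]\}\subset A'.$$
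Outside $\overline O_i$, each of $A$ and $B_k$ implies $A_{[0,m]}(e^k)\cap G_i^-$, and each is implied by $A_{[0,m]}(e^k)\cap G_k^+$. Therefore
$$(A\triangle B_k)\setminus\overline O_i\subset G_i^-\setminus G_k^+.$$
Use the Markov property at time $k$, and apply Lemma 4.1(i) on $[i,k]$ and on $[k,L]$. This gives $\mathbb P(G_i^-\setminus G_k^+)\le Ce^{-\lambda(L-i)}e^{-k/24}$. Together with (4.3),
$$R^\lambda\,\mathbb P(A\triangle B_k)\le C\exp(-e^{i/2}/C)+Ce^{\lambda i-k/24}.\tag{4.5}$$

Now fix $k$, put $k':=k+\ell$, and let
$$E_c:=A_{[0,m]}(e^k)\cap\{Z>c\text{ on }[k,k']\}\in\mathcal G_{k'}.$$
Adding a drift $\delta>0$ to $W$ on $I(0,e^{k'})$ raises every $Z_t(s)$ involved in $E_c$ by at least $\delta$. By Fact 5.2(a), $\mathbb P(E_{c-\delta})-\mathbb P(E_c)\le C_k\delta$. Hence $\mathbb P(E_c\triangle E_{c_0})\to0$. Lemma 4.1(ii) then gives
$$R^\lambda\,\mathbb P(B_k)\to e^{\lambda(c_0)k'}\langle1,\phi_{c_0}\rangle\,\mathbb E\big[\phi_{c_0}(Z(k'));E_{c_0}\big].$$
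The right side of (4.5) can be made arbitrarily small by choosing first $i$ and then $k$. Consequently,
$$R^\lambda\,\mathbb P(A_{[0,m]}(R))\to\mathcal H_m,\tag{4.6}$$
where $\mathcal H_m<\infty$ depends only on $m$, $c_0$ and $\rho$.

**Step 3: two blocks.** We claim that, for some $\gamma>1$ and all integers $d\ge1$, ultimately,
$$\mathbb P\big(A_{[0,1]}(R)\cap A_{[d,d+1]}(R)\big)\le CR^{-\lambda}d^{-\gamma}+CR^{-2\lambda}.\tag{4.7}$$
For $d=1$, use (4.4). For $d>R+1$, use (4.4) and independence.

In the remaining case, the event in (4.7) implies
$$E:=A_{[0,1]}(d-1)\cap A_{[d,d+1]}(d-1).$$
These two events are independent, so $\mathbb P(E)\le Cd^{-2\lambda}$ by (4.4). By (4.1), $E\in\mathcal G_i$ for $i:=\lceil\log(3d+1)\rceil$. Using Step 1 with $m=1$ and Lemma 4.1(iii), we bound the left side of (4.7) by
$$\mathbb P(E\cap G_i^-)+\mathbb P(A'\cap\overline O_i)\le CR^{-\lambda}\big\{r^\lambda d^{-\lambda(1-2/r)}+e^{-\sqrt d/C}\big\}.$$
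Since $\lambda(c_0)>1$, a large fixed $r$ proves the claim.

**Step 4: summation.** We have $T/R\to\infty$, so we may choose integers $S$ with $S/R\to\infty$ and $S/T\to0$. In particular, $SR^{-\lambda}\to0$.

Cut $[0,S]$ into blocks of $m$ unit intervals. At most $S\min(d/m,1)$ pairs of unit intervals at lag $d$ lie in different blocks. The Bonferroni inequalities, (4.6) and (4.7) give
$$\limsup\Big|\frac{R^\lambda}S\,\mathbb P(A_{[0,S]}(R))-\frac{\mathcal H_m}m\Big|\le C\sum_{d\ge1}\min(d/m,1)\,d^{-\gamma},$$
with $C$ independent of $m$. The right side tends to $0$ as $m\to\infty$. Thus $\mathcal H:=\lim\mathcal H_m/m$ exists and is finite, and
$$\mathbb P(A_{[0,S]}(R))=(\mathcal H+o(1))SR^{-\lambda}.$$

To see that $\mathcal H>0$, apply the Bonferroni inequality to the single locations $0,m,2m,\dots$. Lemma 4.1(ii) and (4.7) give $\mathcal H\ge m^{-1}(C^{-1}-Cm^{-\gamma})$, which is positive for large $m$.

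Finally, cut $[0,T]$ into $(1+o(1))T/S$ intervals of length $S$, separated by gaps of length $R$, and a remainder of length at most $S+R$. The events attached to the intervals of length $S$ are independent. By (4.4), the gaps and the remainder contribute a probability $o(T)R^{-\lambda}=o(1)$. Hence $\mathbb P(M(T,R)\le c)\to e^{-\mathcal Hy}$. □

### *4.4. Proof of Proposition 2.3*

Restarting a path when it crosses a square-root boundary is an idea from the theory of slow points; see [12]. We use two such renewal schemes, which bound our event from either side and have the same rate at criticality.

Write $\lambda=\lambda(c)$, $Y(u):=W(u)+\mu u$ and
$$q(r):=\mathbb P\big(Y(u)>c\sqrt u\text{ on }[1,r]\big).$$
Apply Lemma 4.1(i)-(ii) with $b(s)=c-\mu e^{s/2}$, for which $\epsilon\le C(|\mu|\sqrt R)^{1/6}\to0$. Uniformly in $e\le r\le R$,
$$q(r)=\big(\langle1,\phi_1\rangle^2+o(1)+O(r^{-\kappa})\big)r^{-\lambda}.$$
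Since $\lambda\to1$, we have $\int_1^Rr^{-\lambda}dr\to\infty$, while $\int_1^Rr^{-\lambda-\kappa}dr$ stays bounded. By (2.4),
$$\frac{q(R)}{1+\int_1^Rq}\sim\frac{q(R)}{\int_1^Rq}\sim\frac yT.\tag{4.8}$$

**A renewal estimate.** Let $\tau,\tau_1,\tau_2,\dots$ be iid in $(0,\infty]$, and let $r\le R$. Let $\nu$ be the first index with $\tau_\nu>r$, and set $\sigma:=\tau_1+\dots+\tau_{\nu-1}$. Suppose that $\pi:=\mathbb P(\tau>r)$ and $m:=\mathbb E\min(\tau,r)$ satisfy $\pi/m\sim y/T$. Summing a geometric series, we get, for $x>0$,
$$\mathbb Ee^{-x\sigma/T}=\frac\pi{\pi+\mathbb E[1-e^{-x\tau/T};\tau\le r]}.$$
As $r=o(T)$, the expectation in the denominator is equivalent to $(x/T)(m-r\pi)\sim x\pi/y$. Thus $\sigma/T$ converges in law to an exponential variable of rate $y$.

**First scheme.** Let $\tau_1:=\inf\{u\ge1:Y(u)\le c\sqrt u\}$. Define $\tau_2,\tau_3,\dots$ in the same way from the increments of $Y$ after each stop, and take $r=R$. Then $\pi=q(R)$ and $m=1+\int_1^Rq$. If $\sigma\le T$, the location $t=\sigma$ shows that $M^\mu(T,R)>c$. By (4.8),
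$$\limsup\mathbb P(M^\mu(T,R)\le c)\le e^{-y}.$$

**Second scheme.** Let $\xi_1,\xi_2,\dots$ be iid and independent of $Y$, with the law of $Y(1)$ given $Y(1)>c$. Set $s_0:=0$ and
$$\tau_i:=\inf\big\{u\ge0:\ \xi_i+Y(s_{i-1}+u)-Y(s_{i-1})\le c\sqrt{u+1}\big\},\qquad s_i:=s_{i-1}+\tau_i.$$
Then $\mathbb P(\tau_i>u)=q(u+1)/q(1)$. With $r=R-1$, we get $\pi/m=q(R)/\int_1^Rq$. We claim that
$$M^\mu(T,R)>c\quad\Longrightarrow\quad\sigma\le T+1.\tag{4.9}$$

Let $t\in[0,T]$ satisfy $Y(t+u)-Y(t)>c\sqrt u$ on $[1,R]$. Let $v$ be the last point of $[0,1]$ at which $Y(t+v)-Y(t)=c\sqrt v$, and put $t':=t+v$. Then
$$Y(t'+u)-Y(t')\ge c(\sqrt{v+u}-\sqrt v)\qquad\text{for }0\le u\le R-1.$$
Suppose that $\sigma>t'$. Then $s_{i-1}\le t'<s_i$ for some $i<\nu$. Put $w:=t'-s_{i-1}$. For $0\le u\le R-1$,
$$\xi_i+Y(t'+u)-Y(s_{i-1})>c\big(\sqrt{w+1}+\sqrt{v+u}-\sqrt v\big)\ge c\sqrt{w+1+u}.$$
The last inequality holds by concavity, because $v\le w+1$ and $c>0$. Hence $\tau_i>R-1$, which contradicts $i<\nu$.

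This proves (4.9). By (4.8), $\liminf\mathbb P(M^\mu(T,R)\le c)\ge e^{-y}$. □

### *4.5. Proof of Theorem 2.1*

Put
$$c_n^*:=z\Big(\frac{2\Lambda_n}{4+L_n}\Big),\qquad e_n(h):=\sqrt{\log n}\,\Big(\frac{\log n}{nh}\Big)^{1/4}.$$
Note that $\liminf c^*_n\ge1$. Under (H.3), we have $\log n/\sqrt{nh}\le e_n(h)$ for $h\ge h'_n$ and large $n$. Moreover,
$$e_n(h'_n)=o(\sqrt{\Lambda_n}),\tag{4.10}$$
as one sees by treating $h'_n\ge n^{-1/2}$ and $h'_n<n^{-1/2}$ separately. After time is rescaled by $h'_n$, the ranges in (1.1) correspond to
$$T=(1-4h''_n)/h'_n,\qquad R=h''_n/h'_n.$$

**The lower bound in (1.2).** Use the coupling of Fact 5.3. With probability $1-O(n^{-2})$, we have $|W(1)|\le\log n$ and, for all $t$ and $h$,
$$\big|h^{-1/2}g_n(I(t,h))-h^{-1/2}W(I(t,h))\big|\le\frac{C\log n}{\sqrt{nh}}+\sqrt{h''_n}\log n.\tag{4.11}$$
The last term tends to $0$ by (H.2). Apply (2.3) with $a=C\log n/\sqrt{nh'_n}$, where $C$ covers the errors in both (2.1) and (4.11). This is allowed by (4.10). By (H.2), the bound in (2.3) is $O(n^{-2})$. The Borel–Cantelli lemma gives $\liminf M_n/c_n^*\ge1$ almost surely.

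**The upper bound in (1.2).** We first pass from $\beta_n$ to $\alpha_n$ by the change of location used in [8] and [25]. This change does not depend on $h$.

Write $I(t,h)=[t_1,t_2]$. Apply (5.2) to the interval between $\mathbb V_n(t)$ and $\mathbb V_n(t_i)$, and use $|\mathbb U_n(\mathbb V_n(x))-x|\le1/n$. By (H.3), this interval has length at most $2h$ for large $n$, and hence
$$|\mathbb V_n(t_i)-\mathbb V_n(t)-(t_i-t)|\le C\sqrt{h\log n/n},\qquad i=1,2.\tag{4.12}$$
We also have $\beta_n(x)=-\alpha_n(\mathbb V_n(x))+O(n^{-1/2})$. A second use of (5.2) therefore gives
$$h^{-1/2}\big|\beta_n(I(t,h))+\alpha_n(I(\mathbb V_n(t),h))\big|\le Ce_n(h).$$
By (5.2) again, $\mathbb V_n(t)\in[\frac32h''_n,1-\frac32h''_n]$. Thus, whatever $g_n$ is, we have almost surely, for large $n$ and a suitable sign,
$$M_n\le\sup_{\frac32h''_n\le t\le1-\frac32h''_n}\ \inf_{h'_n\le h\le h''_n}\big\{\pm h^{-1/2}\alpha_n(I(t,h))+Ce_n(h)\big\}.$$

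Next, let $n_j:=\lceil\exp(j^{1/4})\rceil$ and $N:=n_j\le n<n_{j+1}$. Then $n/N=1+O(\log^{-3}N)$. For $h\in[h'_N,h''_N]$, put $\tilde h:=\min(h,h''_n)$. By (H.1), $\tilde h\in[h'_n,h''_n]$ and $\tilde h/h=1+O(\log^{-3}N)$. Apply Fact 5.5 to the observations $N+1,\dots,n$, and to the pieces of $I(t,h)\setminus I(t,\tilde h)$. This gives
$$\big|\tilde h^{-1/2}\alpha_n(I(t,\tilde h))-h^{-1/2}\alpha_N(I(t,h))\big|\le C\Big(\frac1{\log N}+e_N(h)\Big).\tag{4.13}$$
Consequently,
$$M_n\le o(1)+\sup_{h''_N\le t\le1-h''_N}\ \inf_{h'_N\le h\le h''_N}\big\{\pm h^{-1/2}\alpha_N(I(t,h))+Ce_N(h)\big\}.$$

Observe that $e_N(uh'_N)=e_N(h'_N)u^{-1/4}$. By (4.10), (4.11) and (2.2), the last supremum exceeds $(1+2\varepsilon)c_N^*$ with probability $O((h'_N)^\eta+N^{-2})$. By (H.2), this is summable along $N=n_j$. Finally, $c_n^*/c_N^*\to1$, since $\Lambda_n-\Lambda_N\to0$ and $L_n-L_N\to0$. Hence $\limsup M_n/c_n^*\le1$ almost surely.

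**The weak laws.** Under (H.\*), $\log n/\sqrt{nh'_n}=o(1/L_n)$. By (2.1) and Fact 5.3, we may therefore replace $g_n$ by the bridge $W(t)-tW(1)$, at the cost of an error $o_{\mathbb P}(1/L_n)$ in $M_n$.

Suppose that $\Lambda_n/L_n\to\theta>1$. Removing the term $tW(1)$ costs at most $\sqrt{h''_n}\,|W(1)|=o_{\mathbb P}(1/L_n)$. Define $c_n$ by $L_n\lambda(c_n)=\Lambda_n+x$. Every $c=c_n+o(1/L_n)$ satisfies $c\to z(2\theta)>1$ and $TR^{-\lambda(c)}\to e^{-x}$. Proposition 2.2 gives the conclusion of Theorem 1.2.

Suppose now that $\Lambda_n/L_n\to1$ and $\rho=0$. The function $\Psi_n$ is continuous and decreasing. For fixed $c<1$, we have $\Psi_n(c)\ge(1-\lambda(c))/h''_n\to\infty$. For fixed $c>1$, we have $\Psi_n(c)\to0$, because $\log(1/h''_n)=o(L_n)$. So, for each $y>0$, the root $c_n$ of $\Psi_n(c)=y$ exists for large $n$ and tends to $1$.

The left side of (2.4) equals $(1-4h''_n)\Psi_n(c)$, and $|(\log\Psi_n)'|\le CL_n$ near $1$. Hence (2.4) holds for every $c=c_n+o(1/L_n)$.

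On $\{|W(1)|\le A\}$, the statistic for the bridge lies between the statistics for $W$ with drifts $-A$ and $A$. After rescaling, these drifts become $\mu=\mp A\sqrt{h'_n}$, and $|\mu|\sqrt R=A\sqrt{h''_n}\to0$. Apply Proposition 2.3 and let $A\to\infty$. We obtain $\mathbb P(M_n\le c_n)\to e^{-y}$ for every $y>0$. Monotonicity gives the uniform convergence stated in Theorem 1.3. □

### *4.6. Proofs of Theorems 1.1, 1.2, 1.3 and 3.1*

Take $U_i=F(X_i)$. All the windows in (1.1) lie in $[h''_n,1-h''_n]$, and $h''_n\ge25n^{-1}\log\log n$ for large $n$. By Fact 5.4, the field $\pm h^{-1/2}b_n(I(t,h))$ is admissible. So Theorems 1.1, 1.2 and 1.3 follow from Theorem 2.1.

For Theorem 3.1, let $\rho=0$, $i=\lceil nt\rceil$, $k=\lceil nh\rceil$ and
$$Y_n(t,h):=\pm\frac{n\Delta_{i,n}(k)-k}{\sqrt k}=\pm(k/n)^{-1/2}\beta_n\big(I(i/n,k/n)\big).$$
By (5.2), the largest $1$-spacing is almost surely $O(n^{-1}\log n)$. By (4.12), $\beta_n(I(t,h))=O(\sqrt{h\log n})$. These two bounds give (2.1), and Theorem 2.1 applies. □

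### *4.7. Proof of Theorem 3.2*

Let $[-B,B]$ contain the support of $K$. Set
$$\mathcal Kg(t,h):=-\frac1{\|K\|_2\sqrt h}\int g(t+hv)\,dK(v),\qquad Z_t^K(s):=\mathcal KW(t,e^s).$$
Each $Z_t^K$ is continuous and, by integration by parts, has the law of $Z^K$.

**Step 1: the exponent.** Let $q_c^K(L):=\mathbb P(Z^K>c\text{ on }[0,L])$. We have $0\le\varrho_K(s)\le Ce^{-s/2}$. By Slepian's inequality, $q_c^K$ is supermultiplicative, and hence positive. So $\lambda_K(c)$ exists and is at most $-\log q_c^K(1)$, which tends to $0$ as $c\to-\infty$.

Since $\operatorname{Var}\int_0^LZ^K\le CL$, we also have $\lambda_K(c)\ge c^2/C$ for $c>0$. By log-concavity, the non-decreasing function $\lambda_K$ is convex. It is therefore continuous, and strictly increasing where it is positive. This defines $c_K$.

If $K$ is non-increasing on $[0,\infty)$, then $\varrho_K(s)\ge e^{-s/2}$, with equality for the uniform kernel. Slepian's inequality gives $\lambda_K\le\lambda$, and the assertions on $c_K$ follow.

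**Step 2: the Gaussian problem.** Let $T:=F(J)n^{1-a_1}$, $R=e^L:=n^{a_2-a_1}$ and
$$M^K:=\sup_{0\le t\le T}\ \inf_{0\le s\le L}Z^K_t(s).$$
We claim that, for some $\eta=\eta(c)>0$ and large $n$,
$$\mathbb P(M^K>c)\le T^{-\eta}\ \text{ if }c>c_K,\qquad\mathbb P(M^K\le c)\le e^{-T^\eta}\ \text{ if }c<c_K.\tag{4.14}$$

For the first bound, take $c'\in(c_K,c)$, so that $q^K_{c'}(L)\le T^{-1-3\eta}$ for some $\eta>0$. Move $t$ to a grid of mesh $T^{-\eta}$. Outside an event of probability at most $CT^{1+\eta}\exp(-T^\eta/C)$, this changes every $Z_t^K(s)$ by less than $c-c'$. A union bound concludes.

For the second bound, we may assume that $1<\lambda_K(c)<\theta$. Choose $\varepsilon\in(0,1/4)$ with $\lambda_K(c)+4\varepsilon<\theta$, and $c'<c$ with $\lambda_K(c)-\lambda_K(c')<\varepsilon$. Put $A_t(r):=\{Z_t^K>c\text{ on }[0,\log r]\}$.

For $R^{2\varepsilon}\le d\le R$, let $r:=dR^{-\varepsilon}$. Replace the increments of $W$ on $[d-Br,d+Br]$ by those of an independent copy. The resulting Wiener process is independent of $A_d(r)$. The replacement changes $Z_0^K(s)$ only if $Be^s\ge d/2$. The change is then at most $C\omega/\sqrt d$, where $\omega$ is the sum of the oscillations of the two paths on this interval. Thus, for large $n$,
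$$\mathbb P(A_0(R)\cap A_d(R))\le q^K_{c'}(L)\,q_c^K(\log r)+Ce^{-R^\varepsilon/C}\le R^{2\varepsilon}d^{-1}\,\mathbb P(A_0(R)).$$

It follows that the denominator in (4.2) is at most $R^{3\varepsilon}$, so the union there has probability at least $R^{1-\lambda_K(c)-4\varepsilon}$. It has at least $T/(CR)$ independent translates with locations in $[0,T]$. Since $T\asymp R^\theta$, this proves (4.14).

**Step 3: reduction to Step 2.** In this step, $\delta>0$ may change from line to line. All bounds hold almost surely, uniformly in $x\in J$ and $n^{a_1}\le k\le n^{a_2}$.

By (5.2), $f(x)R_k(x)=(k/n)(1+O(n^{-\delta}))$. Hence, for $|v|\le B$,
$$F(x+R_k(x)v)=F(x)+vk/n+O(n^{-\delta}k/n).$$
Integration by parts and Taylor's formula give
$$\widehat f_{n,k}(x)-f(x)=-\frac1{\sqrt n\,R_k(x)}\int\alpha_n\big(F(x+R_k(x)v)\big)\,dK(v)+O\Big(\frac{k^2}{n^2}+\frac1k\Big).$$
The term $1/k$ accounts for observations that fall at discontinuities of $K$. Using (5.2), $\int dK=0$ and $a_2<4/5$, we conclude that
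$$\Gamma_n=\sup_{x\in J}\ \inf_{n^{a_1-1}\le h\le n^{a_2-1}}\pm\mathcal K\alpha_n(F(x),h)+O(n^{-\delta}).\tag{4.15}$$

By Fact 5.3 and scaling, the first term on the right can be coupled with $M^K$ so that they differ by $O(n^{-\delta})$ with probability $1-O(n^{-2})$. The second bound in (4.14) then gives $\liminf\Gamma_n\ge c_K$ almost surely.

For the upper bound, use (4.13) for the windows between $t$ and $t+hv$, and integrate against $dK(v)$. This gives $\mathcal K\alpha_n(t,\tilde h)-\mathcal K\alpha_N(t,h)=o(1)$ uniformly. It therefore suffices to work along $N=n_j$, where the first bound in (4.14) is summable. Thus $\Gamma_n\to c_K$ almost surely.

For the uniform kernel, $M^K=M(T,R)$ with $\rho=1/2$. The limit distribution follows from (4.15) and Proposition 2.2. □

## 5. Appendix

### *5.1. Useful facts*

**Fact 5.1** (see [3], [23], [19] and Section 2 of [10]). *Consider $\frac12(\frac{d^2}{dx^2}-x\frac d{dx})$ on $L^2((c,\infty),\varphi(x)dx)$, with a Dirichlet condition at $c$. Its spectrum is discrete and simple, and its top eigenvalue is $-\lambda(c)$. The corresponding normalized positive eigenfunction $\phi_c$ is proportional to $e^{x^2/4}D_{2\lambda(c)}(x)$; we extend it by $0$ to $x\le c$. The map $\lambda$ is a smooth increasing bijection from $\mathbb R$ onto $(0,\infty)$.*

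Hadamard's variational formula gives $\lambda'(c)=\frac12\varphi(c)\phi_c'(c+)^2>0$. The relation $z(p)\sim2\sqrt p$ is classical for Hermite polynomials, and extends to real $p$ by monotonicity.

**Fact 5.2** (see [2], [18], [21]).

(a) (Cameron–Martin.) *Let $g$ be absolutely continuous, with $g(0)=0$ and $|g|^2:=\int\dot g^2<\infty$. The laws of $W$ and $W+g$ are within total variation distance $|g|$. For every symmetric Borel set $A$, $\mathbb P(W\in g+A)\ge e^{-|g|^2/2}\,\mathbb P(W\in A)$.*

(b) (Nelson.) *If $1<p\le r$ and $e^{-s}\le(p-1)/(r-1)$, then $\|\mathbb E[g(Z(s))\mid Z(0)]\|_r\le\|g(Z(0))\|_p$.*

(c) (Slepian; log-concavity.) *For a continuous centered Gaussian process on a compact set, the probability of staying above $c$ is log-concave in $c$. It does not decrease when the covariances are increased and the variances are kept fixed.*

**Fact 5.3** (Komlós, Major and Tusnády [16]; Csörgő and Révész [5]). *There is a constant $C$ such that, for each $n\ge2$, each of the processes $g_n=\pm\alpha_n,\pm\beta_n$ can be coupled with a Wiener process $W$ so that*
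$$\mathbb P\Big(\sup_{0\le t\le1}|g_n(t)-W(t)+tW(1)|>\frac{C\log n}{\sqrt n}\Big)\le\frac C{n^2}.$$

**Fact 5.4** (Csörgő and Révész [5]). *Assume (F.1-2-3). With $U_i=F(X_i)$ and $\delta_n=25n^{-1}\log\log n$, almost surely,*
$$\sup_{\delta_n\le t\le1-\delta_n}|b_n(t)-\beta_n(t)|=O(n^{-1/2}\log\log n).$$

**Fact 5.5.** *There is a constant $C$ such that, almost surely, for all large $n$, all $0\le m<n$ and all intervals $I\subset[0,1]$,*
$$\Big|\sum_{m<i\le n}\big(\mathbf 1_I(U_i)-|I|\big)\Big|\le C\big(\sqrt{(n-m)|I|\log n}+\log n\big).\tag{5.1}$$
*In particular,*
$$|\alpha_n(I)|\le C\big(\sqrt{|I|\log n}+n^{-1/2}\log n\big).\tag{5.2}$$

Indeed, for an interval with endpoints in $n^{-1}\mathbb Z$, Bernstein's inequality bounds the probability that (5.1) fails by $2n^{-5}$. Every interval lies between two such intervals whose lengths differ by at most $2/n$. A union bound and the Borel–Cantelli lemma give the result.

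## References

[1] R.J. Adler, E. Moldavskaya and G. Samorodnitsky. On the existence of paths between points in high level excursion sets of Gaussian random fields. *Ann. Probab.*, 42:1020–1053, 2014.

[2] V.I. Bogachev. *Gaussian Measures.* Amer. Math. Soc., Providence, 1998.

[3] L. Breiman. First exit times from a square root boundary. In *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, vol. II, part 2, pages 9–16, 1967.

[4] P. Chaudhuri and J.S. Marron. SiZer for exploration of structures in curves. *J. Amer. Statist. Assoc.*, 94:807–823, 1999.

[5] M. Csörgő and P. Révész. Strong approximations of the quantile process. *Ann. Statist.*, 6:882–894, 1978.

[6] B. Davis. On Brownian slow points. *Z. Wahrsch. Verw. Gebiete*, 64:359–367, 1983.

[7] B. Davis and E. Perkins. Brownian slow points: the critical case. *Ann. Probab.*, 13:779–803, 1985.

[8] P. Deheuvels and D.M. Mason. Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.*, 20:1248–1287, 1992.

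[9] P. Deheuvels and S. Ouadah. Uniform-in-bandwidth functional limit laws. *J. Theoret. Probab.*, 26:697–721, 2013.

[10] D. Denisov, A. Sakhanenko, S. Terveer and V. Wachtel. Random walks with square-root boundaries: the case of exact boundaries $g(t)=c\sqrt{t+b}-a$. arXiv:2501.04554, 2025.

[11] N. Feldheim, O. Feldheim and S. Mukherjee. Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820, 2021.

[12] P. Greenwood and E. Perkins. A conditioned limit theorem for random walk and Brownian local time on square root boundaries. *Ann. Probab.*, 11:227–261, 1983.

[13] Z. Kabluchko. Extreme-value analysis of standardized Gaussian increments. arXiv:0706.1849, 2007.

[14] Z. Kabluchko and Y. Wang. Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Process. Appl.*, 124:2824–2867, 2014.

[15] D. Khoshnevisan and C.Y. Lee. On the slow points of fractional Brownian motion. arXiv:2603.07483, 2026.

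[16] J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32:111–131, 1975.

[17] D.M. Mason. A strong limit theorem for the oscillation modulus of the uniform empirical quantile process. *Stochastic Process. Appl.*, 17:127–136, 1984.

[18] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12:211–227, 1973.

[19] E. Perkins. On the Hausdorff dimension of the Brownian slow points. *Z. Wahrsch. Verw. Gebiete*, 64:369–399, 1983.

[20] J. Pickands. Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.*, 145:51–73, 1969.

[21] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 41:463–501, 1962.

[22] W. Stute. The oscillation behavior of empirical processes. *Ann. Probab.*, 10:86–107, 1982.

[23] K. Uchiyama. Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrsch. Verw. Gebiete*, 54:75–116, 1980.

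[24] D. Varron. A limited in bandwidth uniformity for the functional limit law of the increments of the empirical process. *Electron. J. Statist.*, 2:1043–1064, 2008.

[25] V. Viallon. Functional limit laws for the increments of the quantile process; with applications. *Electron. J. Statist.*, 1:496–518, 2007.
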